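# Exact Guarantees for the Joint k-medians Clustering of Several Samples in [0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-dimensional $k$-medians game in which the first player announces $m$ samples from $[0,1]$ and the second player must serve all of them with the same $k$ centers. For $m\le k$, the best mean distance that can be guaranteed to every sample is exactly $0.5/(2k-m)$. More generally, mean distance $v$ for every sample can be guaranteed together with distance at most $w\ge v$ for every point of the segment if and only if $mv+(k-m)\min\{w,2v\}\ge 1/2$. Finding centers that meet the best $v$ and the best $w$ compatible with it is PPA-complete.

## 1 Introduction

Let $\xi=(x_1,\dots,x_n)$ be a sample from $[0,1]$ and let $\sigma=(c_1,\dots,c_k)\in[0,1]^k$ be a tuple of *centers*. The $k$-medians problem is

$$F(\xi,\sigma)=\sum_{i=1}^n d(x_i,\sigma)\to\min_\sigma,\qquad d(x,\sigma)=\min_{l}|x-c_l|. \tag{1}$$

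In [Khachay et al., 2017], $F$ is treated as the payoff of a zero-sum game in which one player chooses $\xi$ and the other chooses $\sigma$. If the sample is chosen first, the second player can ensure the cost $0.5n/(2k-1)$, and this bound is attainable. That paper treats $k=2$ in detail, and the proof for all $k$ is in [Khachay and Khachay, 2019]. The same constant is achieved by a randomized facility location mechanism in [Golomb and Tzamos, 2017]. If the centers are chosen first, the best guarantee is $0.5n/k$, almost twice as large.

We ask what lies between these two values. What can be guaranteed if the second player knows only a list of $m$ candidate samples?

Minimizing the largest mean cost over $m$ samples is known as *socially fair* clustering [Abbasi et al., 2021, Ghadiri et al., 2021]. Work on it has concentrated on approximating the optimum of a given instance. For example, a factor $O(\log m/\log\log m)$ is obtained in [Makarychev and Vakilian, 2021], and a constant factor with $k+m$ centers in [Ghadiri et al., 2022]. These results do not say how large the optimum can be. To our knowledge, this has not been determined on the segment for $m>1$.

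We determine it for all $m$ and $k$. The proof applies the Borsuk–Ulam theorem to signed partitions of a segment, as in the standard proofs of the Hobby–Rice, necklace splitting and consensus halving theorems [Hobby and Rice, 1965, Alon and West, 1986, Simmons and Su, 2003]. The closest combinatorial results concern independent sets of a cycle that meet several given sets in prescribed proportions [Aharoni et al., 2017]. The associated search problems are PPA-complete [Haviv, 2023], and we obtain a similar conclusion for centers that may be placed anywhere in the segment.

## 2 Problem Statement and the Main Results

Write $\mathbb N_m=\{1,\dots,m\}$. For a nonempty sample $\xi$ of size $n$, let $f(\xi,\sigma)=F(\xi,\sigma)/n$ be its mean cost. The first player announces samples $\xi_1,\dots,\xi_m$ of arbitrary finite sizes. The second player then chooses $\sigma$ and pays the largest mean cost. The lower value of this game is

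$$V(m,k)=\sup_{\xi_1,\dots,\xi_m}\ \min_{\sigma\in[0,1]^k}\ \max_{i\in\mathbb N_m} f(\xi_i,\sigma).$$

The second player may also want protection against samples outside the list. This protection is measured by

$$R(\sigma)=\sup_\xi f(\xi,\sigma)=\max_{x\in[0,1]}d(x,\sigma).$$

We call a pair $(v,w)$ with $0<v\le w$ an *$(m,k)$-guarantee* if, for any $m$ samples, some $\sigma\in[0,1]^k$ satisfies

$$f(\xi_i,\sigma)\le v\quad(i\in\mathbb N_m),\qquad R(\sigma)\le w. \tag{2}$$

**Theorem 1.** *Let $1\le m\le k$.*

(i) *A pair $(v,w)$ with $0<v\le w$ is an $(m,k)$-guarantee if and only if*

$$mv+(k-m)\min\{w,2v\}\ge\frac12. \tag{3}$$

(ii) *The lower value of the game is*

$$V(m,k)=\frac1{2(2k-m)}. \tag{4}$$

*For every multiple $n$ of $2(k-m+1)$, it is attained at $m$ samples of size $n$.*

*For $m>k$, the guarantees and the lower value are the same as for $m=k$.*

Thus each additional sample costs exactly half a center. Formula (4) starts from the known bound at $m=1$ and reaches the normalized upper value $0.5/k$ of the original game at $m=k$.

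By (3), the least $w$ compatible with $v=V(m,k)$ is $2v$ whenever $m<k$. We define the corresponding search problem, which always has a solution by Theorem 1.

**Joint Medians.** Given integers $m\le k$ in unary and $m$ samples with rational entries, find a rational tuple $\sigma$ satisfying (2) with $v=0.5/(2k-m)$ and $w=2v$.

Recall that PPA is the class of total search problems reducible to finding a second vertex of odd degree in a succinctly given graph [Papadimitriou, 1994].

**Theorem 2.** *Joint Medians is PPA-complete. For every fixed $m$, it is solvable in polynomial time.*

So the problem is polynomially equivalent to the computational form of the Borsuk–Ulam theorem. Our hardness proof uses both conditions in (2). We do not know the complexity of the problem when the condition on $R$ is dropped.

Throughout, centers are numbered so that $c_1\le\dots\le c_k$, and $\ell(x)$ denotes the least index of a center nearest to $x$. The function $\ell$ is nondecreasing.

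## 3 Proof of Theorem 1

### 3.1 Simple Upper Bounds

The centers $c_l=(2l-1)/(2k)$ give $R(\sigma)=0.5/k$. Hence every pair with $w\ge v\ge0.5/k$ is an $(m,k)$-guarantee, for any $m$. Pooling the samples with equal weights and applying the one-sample bound gives only $0.5m/(2k-1)$, which is worse for $m\ge2$.

For $m=1$, consider the even and the odd multiples of $1/(2k-1)$ in $[0,1]$. The distances from any point to these two $k$-tuples add up to $1/(2k-1)$, so one of them has mean cost at most $0.5/(2k-1)$ (cf. [Golomb and Tzamos, 2017]).

Different samples may prefer different tuples. We therefore use $m+1$ shifts of one grid, each on its own part of the segment.

### 3.2 Gluing Shifted Grids

Assume (3). Replacing $w$ with $\min\{w,2v\}$, we may suppose that $v\le w\le2v$. Put $\delta=2(w-v)$. Then $0\le\delta\le w$, and (3) becomes

$$1+m\delta\le2kw. \tag{5}$$

Let $\Lambda(y)$ be the distance from $y\in\mathbb R$ to the set of odd multiples of $w$. Then $w-\Lambda(y)=\operatorname{dist}(y,2w\mathbb Z)$. The triangle inequality on the circle $\mathbb R/2w\mathbb Z$ gives

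$$\operatorname{dist}(y,2w\mathbb Z)+\operatorname{dist}(y+\delta,2w\mathbb Z)\ge\delta,$$

and therefore

$$\Lambda(y)+\Lambda(y+\delta)\le2w-\delta=2v\qquad(y\in\mathbb R). \tag{6}$$

**Lemma.** *For any $0=a_0\le a_1\le\dots\le a_m\le a_{m+1}=1$, there is $\sigma\in[0,1]^k$ such that*

$$d(x,\sigma)\le\Lambda(x+j\delta)\qquad(0\le j\le m,\ \ a_j\le x\le a_{j+1}).$$

*In particular, $R(\sigma)\le w$.*

*Proof.* We insert a gap of length $\delta$ at each of $a_1,\dots,a_m$, place equally spaced centers, and contract the gaps again. Using (5), define $\pi:[0,2kw]\to[0,1]$ by

$$\pi(y)=\begin{cases}y-j\delta,& y\in[a_j+j\delta,\ a_{j+1}+j\delta],\quad 0\le j\le m,\\ a_j,& y\in[a_j+(j-1)\delta,\ a_j+j\delta],\quad 1\le j\le m,\\ 1,& y\in[1+m\delta,\ 2kw].\end{cases}$$

This map is continuous with slopes $0$ and $1$, so it is 1-Lipschitz. Put $c_l=\pi((2l-1)w)$ for $l\in\mathbb N_k$.

Let $x\in[a_j,a_{j+1}]$ and $y=x+j\delta$. Since $y\in[0,2kw]$, we have $\Lambda(y)=|y-(2l-1)w|$ for some $l\in\mathbb N_k$. Since $\pi(y)=x$, it follows that $|x-c_l|\le\Lambda(y)\le w$. ∎

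### 3.3 Reducing to the Borsuk–Ulam Theorem

It remains to choose $a_1,\dots,a_m$. Let $n_i$ be the size of $\xi_i$ and let $M=\sum_i n_i$. Merge the samples into one list $x_1\le\dots\le x_M$, keeping repeated points and recording the sample from which each entry comes.

For $t\in[(s-1)/M,s/M)$, put $x(t)=x_s$. On the same interval, put $\rho_i(t)=M/n_i$ if the $s$-th entry comes from $\xi_i$, and $\rho_i(t)=0$ otherwise. Set $x(1)=1$. Then $x(t)$ is nondecreasing, $\int_0^1\rho_i(t)\,dt=1$, and

$$f(\xi_i,\sigma)=\int_0^1\rho_i(t)\,d(x(t),\sigma)\,dt. \tag{7}$$

Write $\lambda_j(t)=\Lambda(x(t)+j\delta)$ and, for $i,j\in\mathbb N_m$,

$$H_{ij}(\tau)=\int_0^\tau\rho_i(t)\,\frac{\lambda_j(t)-\lambda_{j-1}(t)}2\,dt.$$

Consider the sphere $S=\{z\in\mathbb R^m:\sum_j|z_j|=1\}$. For $z\in S$, put $t_0=0$, $t_j=|z_1|+\dots+|z_j|$ and $z_j^\pm=\max\{\pm z_j,0\}$, and define

$$G_i(z)=\sum_{j=1}^m\Big(H_{ij}(t_{j-1}+z_j^+)-H_{ij}(t_{j-1}+z_j^-)\Big). \tag{8}$$

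The $j$-th term equals $\operatorname{sign}(z_j)\,\big(H_{ij}(t_j)-H_{ij}(t_{j-1})\big)$. Each $G_i$ is continuous and odd.

By the Borsuk–Ulam theorem, every continuous odd map $S\to\mathbb R^{m-1}$ has a zero. Take a zero $z$ of $(G_1,\dots,G_{m-1})$, or any $z\in S$ if $m=1$. Replacing $z$ with $-z$ if necessary, we obtain

$$G_i(z)\le0\qquad(i\in\mathbb N_m).$$

On each nonempty piece $[t_{j-1},t_j)$, define

$$J(t)=\begin{cases}j,&z_j>0,\\ j-1,&z_j<0.\end{cases}$$

The $j$-th piece uses only the shifts $j-1$ and $j$, so $J$ is nondecreasing whatever the signs are. By (6),

$$\int_0^1\rho_i(t)\lambda_{J(t)}(t)\,dt=\sum_{j=1}^m\int_{t_{j-1}}^{t_j}\rho_i(t)\frac{\lambda_{j-1}(t)+\lambda_j(t)}2\,dt+G_i(z)\le v. \tag{9}$$

Put $\tau_j=t_{j-1}+z_j^-$ and $a_j=x(\tau_j)$ for $j\in\mathbb N_m$. Both sequences are nondecreasing, and $J(t)\ge j$ holds exactly when $t\ge\tau_j$. Hence $J(t)=j$ implies $a_j\le x(t)\le a_{j+1}$, where $a_0=0$ and $a_{m+1}=1$.

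The tuple $\sigma$ given by the Lemma therefore satisfies $R(\sigma)\le w$ and $d(x(t),\sigma)\le\lambda_{J(t)}(t)$ for all $t\in[0,1)$. By (7) and (9), $f(\xi_i,\sigma)\le v$ for every $i$.

Thus (3) is sufficient. Taking $v=0.5/(2k-m)$ and $w=2v$ gives the upper bound in (4).

### 3.4 Attainability

For $h>0$, consider the two-point samples $\eta_i=((i-1)h,\,ih)$. If both points of $\eta_i$ are served by the same center, then $f(\eta_i,\sigma)\ge h/2$. As $\ell$ is nondecreasing, for every integer $j\ge0$ with $jh\le1$ we get

$$f(\eta_i,\sigma)<h/2\ \text{ for }i=1,\dots,j\quad\Longrightarrow\quad\ell(jh)\ge j+1. \tag{10}$$

**First configuration.** Let $h=1/(2k-m)$ and $b=k-m+1$. Take $\xi_i=\eta_i$ for $i<m$, and

$$\xi_m=\big((m-1)h,\ mh,\ \dots,\ (2k-m)h\big).$$

The last sample has $2b$ points. Suppose that all $m$ mean costs are less than $h/2$. By (10), $\ell((m-1)h)\ge m$, so $\xi_m$ is split into at most $b$ clusters.

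A cluster of $p\ge1$ points of $\xi_m$ costs at least the distance between its extreme points, which is at least $(p-1)h$. Hence $F(\xi_m,\sigma)\ge(2b-b)h$, that is, $f(\xi_m,\sigma)\ge h/2$. This contradiction proves (4).

Repeating all points of a sample equally often does not change its mean cost. So all the samples can be given any common size divisible by $2b$, and (ii) follows. In particular, every $(m,k)$-guarantee satisfies

$$mv+(k-m)\cdot2v\ge1/2. \tag{11}$$

**Second configuration.** We show that every $(m,k)$-guarantee also satisfies

$$mv+(k-m)w\ge1/2. \tag{12}$$

For $m=k$, this is (11). Let $m<k$ and suppose that (12) fails. Choose $h>2v$ with $mh+2(k-m)w<1$, and take $\xi_i=\eta_i$ for all $i\in\mathbb N_m$.

If $\sigma$ satisfies (2), then $\ell(mh)\ge m+1$ by (10). The segment $[mh,1]$ is therefore covered by the $k-m$ segments of radius $w$ around $c_{m+1},\dots,c_k$. This gives $1-mh\le2(k-m)w$, a contradiction.

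Together, (11) and (12) are equivalent to (3), which proves (i).

Finally, let $m>k$. Adding samples cannot help the second player, so $v\ge0.5/k$ is still necessary. It is sufficient by Section 3.1. Theorem 1 is proved. ∎

## 4 Proof of Theorem 2

### 4.1 Finding the Centers

We use the following result [Deligkas et al., 2019, Lemma 5]. Let $g:\mathbb R^m\to\mathbb R^{m-1}$ be given by a circuit built from rational constants, addition, subtraction, multiplication by rational constants, $\max$ and $\min$. Then finding an exact point $z\in S$ with $g(z)=g(-z)$ is in PPA.

Each $H_{ij}$ is a rational linear combination of the $M$ functions

$$\tau\mapsto\min\{\max\{\tau-(s-1)/M,\,0\},\,1/M\},\qquad s\in\mathbb N_M.$$

So (8) gives such a circuit of polynomial size for the odd map $g=(G_1,\dots,G_{m-1})$. Sections 3.2 and 3.3 turn a zero of $g$ into the required tuple in polynomial time. Hence Joint Medians is in PPA.

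For fixed $m$, enumerate the signs of the $z_j$ and the segments $[(s-1)/M,s/M]$ containing $t_1,\dots,t_{m-1}$. Each of these at most $2^mM^{m-1}$ choices defines a polytope on which $g$ is affine. A zero can thus be found by linear programming in polynomial time.

### 4.2 Reducing Consensus Halving to Balancing a Word

An instance of approximate consensus halving consists of $r$ probability measures $\nu_1,\dots,\nu_r$ on $[0,1]$ with rational piecewise constant densities, and a positive integer $1/\varepsilon$ written in unary. The task is to cut $[0,1]$ at no more than $r$ points and find a function $\chi$, equal to $1$ or $-1$ on each piece, such that $|\int\chi\,d\nu_i|\le\varepsilon$ for all $i$. This problem is PPA-hard [Filos-Ratsikas and Goldberg, 2019].

Put

$$q=2r,\qquad m=q+1,\qquad\alpha=\frac{\varepsilon}{32m^3},\qquad T=\frac{12m^2}{\varepsilon\alpha},\qquad N=qT.$$

The numbers $T$ and $N$ are polynomially bounded integers.

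For each $i\in\mathbb N_r$, choose $T$ rational points at which the distribution function of $\nu_i$ equals $(t-1/2)/T$, $t\in\mathbb N_T$, and label them with the letter $i$. Sorting all these points, with ties broken arbitrarily, gives a word $W$. If a prefix of $W$ ends at the point $y$ and contains $P$ letters $i$, then

$$\big|P/T-\nu_i([0,y])\big|\le\frac1{2T}. \tag{13}$$

Let $W'$ be a copy of $W$ over the letters $r+1,\dots,2r$. Passing to copies in order to absorb extra cuts is a known device [Filos-Ratsikas et al., 2020]. The word $WW'$ has length $N$. Let $I_i$ be the set of its positions carrying the letter $i$.

We claim that it suffices to find signs $e_1,\dots,e_N\in\{\pm1\}$, with at most $m$ sign changes, such that

$$\Big|\sum_{s\in I_i}e_s\Big|\le\frac{\varepsilon T}2\qquad(i\in\mathbb N_q). \tag{14}$$

Indeed, $m=2r+1$, so one of the two copies, say $W$, contains at most $r$ changes. Cut $[0,1]$ at the last point before each of these changes, and give the pieces the corresponding signs. By (13), each cut contributes at most $1/T$ to the difference between $\int\chi\,d\nu_i$ and $T^{-1}\sum_{s\in I_i}e_s$. Thus $|\int\chi\,d\nu_i|\le\varepsilon/2+r/T\le\varepsilon$.

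### 4.3 Balancing the Word by Clustering

**The samples.** Put $k=N+r+2$ and $L=2k-m=2N+3$. Note that $m\le k$. We stretch the unit segment to $[0,L]$, so that the required bounds become $v=1/2$ and $w=1$.

Let $\gamma=1/(2N)$ and $p_s=(2+\gamma)s$ for $s\in\mathbb N_N$.

- For $i\in\mathbb N_q$, the sample $\xi_i$ consists of the points $p_s$ and $p_s+1+\alpha$ for all $s\in I_i$.
- The sample $\xi_m$ consists of the points $p_s$ and $p_s+1-\alpha$ for all $s\in\mathbb N_N$.

The segments $[p_s,p_s+1+\alpha]$ are pairwise disjoint and lie in $[0,L]$. The instance has polynomial size. Let $\sigma$ be any solution of it.

**The signs.** Every point of $[0,L]$ is within distance $1$ of a center. Hence $c_1\le1$, $c_{l+1}-c_l\le2$ and $c_k\ge L-1$. The numbers $\theta_l=2l-1-c_l$ therefore satisfy

$$0\le\theta_1\le\dots\le\theta_k\le m.$$

So the function $\theta(x)=\theta_{\ell(x)}$ is nondecreasing with values in $[0,m]$.

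With $w=1$, the function $\Lambda$ is the distance to the odd integers. Since $x+\theta(x)-(2\ell(x)-1)=x-c_{\ell(x)}\in[-1,1]$, we have

$$d(x,\sigma)=\Lambda(x+\theta(x))\qquad(x\in[0,L]). \tag{15}$$

Define

$$\varphi_s=\gamma s+\theta(p_s),\qquad e_s=(-1)^{\lfloor\varphi_s\rfloor}.$$

Then $0<\varphi_s\le m+1/2$ and $\varphi_{s+1}-\varphi_s\ge\gamma$. In particular, the sequence $(e_s)$ has at most $m$ sign changes. It remains to verify (14).

**The cost of one pair.** Put $\Delta_s=\theta(p_s+1+\alpha)-\theta(p_s)$. These numbers are nonnegative, and $\sum_s\Delta_s\le m$. The function $\Lambda$ is 1-Lipschitz and satisfies $\Lambda(y+1)=1-\Lambda(y)$. So, for $a=\pm\alpha$, (15) gives

$$d(p_s,\sigma)+d(p_s+1+a,\sigma)-1\ \ge\ \Lambda(\varphi_s)-\Lambda(\varphi_s+a)-\Delta_s. \tag{16}$$

Call $s$ *exceptional* if $\varphi_s$ is within distance $\alpha$ of an integer. Only the integers $0,\dots,m$ can occur here, and each accounts for at most $2\alpha/\gamma+1=4\alpha N+1$ positions.

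If $s$ is not exceptional, then $\Lambda$ has slope $-e_s$ on $[\varphi_s-\alpha,\varphi_s+\alpha]$, and

$$\Lambda(\varphi_s)-\Lambda(\varphi_s+a)=ae_s.$$

If $s$ is exceptional, the same difference is at least $-\alpha\ge ae_s-2\alpha$.

**Summation.** Sum (16) over the pairs of one sample. The left-hand side is nonpositive, because the mean cost of the sample is at most $1/2$. Put

$$B_i=\sum_{s\in I_i}e_s,\qquad E=\frac m\alpha+2(m+1)(4\alpha N+1).$$

After division by $\alpha$, the samples $\xi_1,\dots,\xi_q$ give $B_i\le E$ for each $i$, and the sample $\xi_m$ gives $B_1+\dots+B_q\ge-E$. Consequently, $-qE\le B_i\le E$.

Using $N=qT$ and $q(m+1)<m^2$, we conclude that

$$|B_i|\le qE\le\frac{m^2}\alpha+2m^2+8m^3\alpha T\le\frac{3m^2}{\alpha}+8m^3\alpha T=\frac{\varepsilon T}4+\frac{\varepsilon T}4.$$

This is (14). Every solution of the constructed instance thus yields an approximate consensus halving in polynomial time, and Theorem 2 is proved. ∎

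## References

[Abbasi et al., 2021] Abbasi, M., Bhaskara, A., and Venkatasubramanian, S. (2021). Fair clustering via equitable group representations. In *Proceedings of FAccT 2021*.

[Aharoni et al., 2017] Aharoni, R., Alon, N., Berger, E., Chudnovsky, M., Kotlar, D., Loebl, M., and Ziv, R. (2017). Fair representation by independent sets. In *A Journey Through Discrete Mathematics*, pages 31–58. Springer.

[Alon and West, 1986] Alon, N. and West, D. B. (1986). The Borsuk–Ulam theorem and bisection of necklaces. *Proc. Amer. Math. Soc.*, 98(4):623–628.

[Deligkas et al., 2019] Deligkas, A., Fearnley, J., Melissourgos, T., and Spirakis, P. G. (2019). Computing exact solutions of consensus halving and the Borsuk–Ulam theorem. *CoRR*, abs/1903.03101.

[Filos-Ratsikas and Goldberg, 2019] Filos-Ratsikas, A. and Goldberg, P. W. (2019). The complexity of splitting necklaces and bisecting ham sandwiches. In *Proceedings of STOC 2019*, pages 638–649.

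[Filos-Ratsikas et al., 2020] Filos-Ratsikas, A., Hollender, A., Sotiraki, K., and Zampetakis, M. (2020). Consensus-halving: does it ever get easier? In *Proceedings of EC 2020*.

[Ghadiri et al., 2021] Ghadiri, M., Samadi, S., and Vempala, S. (2021). Socially fair k-means clustering. In *Proceedings of FAccT 2021*.

[Ghadiri et al., 2022] Ghadiri, M., Singh, M., and Vempala, S. S. (2022). Constant-factor approximation algorithms for socially fair k-clustering. *CoRR*, abs/2206.11210.

[Golomb and Tzamos, 2017] Golomb, I. and Tzamos, C. (2017). Truthful facility location with additive errors. *CoRR*, abs/1701.00529.

[Haviv, 2023] Haviv, I. (2023). On finding constrained independent sets in cycles. *CoRR*, abs/2307.00317.

[Hobby and Rice, 1965] Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16(4):665–670.

[Khachay and Khachay, 2019] Khachay, M. and Khachay, D. (2019). Attainable accuracy guarantee for the k-medians clustering in [0,1]. *Optimization Letters*, 13. doi:10.1007/s11590-018-1305-3.

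[Khachay et al., 2017] Khachay, M., Pankratov, V., and Khachay, D. (2017). Attainable best guarantee for the accuracy of k-medians clustering in [0,1]. In *Proceedings of OPTIMA-2017*, CEUR Workshop Proceedings, volume 1987.

[Makarychev and Vakilian, 2021] Makarychev, Y. and Vakilian, A. (2021). Approximation algorithms for socially fair clustering. In *Proceedings of COLT 2021*.

[Papadimitriou, 1994] Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.*, 48(3):498–532.
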